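# Learning over arbitrary noisy channels: minimax rates and the limits of Shannon capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic convex optimization and Gaussian mean estimation when each gradient or sample reaches the server through one use of a noisy channel. Lower bounds in terms of Shannon capacity are known for all channels, but matching algorithms are known only in special cases. We determine both minimax rates, up to universal constants, for every finite channel, dimension and sample size. The rates are governed by the least truncated mutual information of a channel that dominates the given one in $\chi^2$-divergence, weighted by the domination factor. They are attained by an exactly unbiased transmission scheme, consisting of a Gaussian projection and a softmax encoder. Shannon capacity is not achievable in general. In high dimension, it can overstate the value of a channel with $N$ inputs by a factor of order $\log\log N$, and by no more.

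## 1 Introduction

A server that learns from remote devices sees their data only through a communication channel. The cost of this restriction is well understood for noiseless links. Suppose that each stochastic gradient of a Lipschitz convex function on the unit ball of $\mathbb R^d$ is compressed to $b$ bits. After $T$ queries, with $T$ large, the optimal error is of order
$$\sqrt{\frac{d}{T\min\{b,d\}}} \tag{1}$$
[MT20, ACMT21]. Sharp rates are also known for mean estimation under bit constraints [ZDJW13, BHO20] and under local privacy [DJW18].

Real links flip, erase and mix symbols, and their quality varies from packet to packet. The natural guess is that the Shannon capacity should replace $b$ in (1). The lower-bound half of this guess is known: mutual information limits what can be learned through any channel [XR17, BO21, ACST23]. For the additive Gaussian channel, the resulting bound is nearly attained [JMT22].

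The coding theorem does not supply the other half. A device with one sample uses its channel once, so it cannot average out the channel's fluctuations. Decoding errors then have non-negligible probability, and they bias the estimate. To our knowledge, the following question has remained open.

> What is the minimax rate of learning through an arbitrary noisy channel, and does Shannon capacity determine it?

We settle both parts for Lipschitz convex optimization and for Gaussian mean estimation. There are three main results.

- We define a min–max quantity $\Gamma_d(W)$, the *gradient capacity* of a channel $W$. One use of $W$ can deliver an exactly unbiased estimate of any vector in the unit ball, with second moment $O(d/\Gamma_d(W))$. This order is optimal.
- For every channel, the minimax optimization error and estimation risk have orders
$$\min\Big\{1,\sqrt{\tfrac{d}{T\,\Gamma_d(W)}}\Big\}\qquad\text{and}\qquad \min\Big\{d,\tfrac{d^2}{T\,\Gamma_d(W)}\Big\}.$$
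Adapting the encoders to earlier messages gains at most a constant factor.
- We find the worst-case gap between $\Gamma_d$ and Shannon capacity in high dimension. We also construct two channels with equal capacity, and identically distributed information density, whose sample complexities differ by a factor of order $\log d$.

Section 2 defines the model and $\Gamma_d$. Section 3 builds the transmission scheme, and Section 4 states the rates and the comparison with capacity. All proofs are in Section 5, and Section 6 lists the remaining questions.

**Notation.** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $D(\cdot\|\cdot)$ is relative entropy. A channel $W(y\mid x)$ has finite input and output alphabets of arbitrary size, and $C(W)$ is its Shannon capacity. For an input law $P$, the output law is $PW$, and $P_y$ is the posterior of the input given the output $y$. We write $\mathbb E_\mu m=\sum_x\mu(x)m(x)$ and set $d/0=\infty$.

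### 1.1 Additional related works

The closest converse results are the following. Barnes and Özgür [BO21] bound the trace of the Fisher information by a multiple of the mutual information when the score is sub-Gaussian. Xu and Raginsky [XR17] use the capacity and the contraction coefficient of the channel. Acharya, Canonne, Sun and Tyagi [ACST23] treat interactive protocols over general channel families, using mutual and $\chi^2$-information. Capacity bounds for multiple-access channels appear in [LBO22, Jha23].

Acharya, Canonne, Mayekar and Tyagi [ACMT21] asked whether adaptive processing of gradients helps. For the standard convex classes, they showed that it does not under privacy, bit and coordinate-sampling constraints. We obtain this conclusion in the Euclidean setting for every family of finite channels, with arbitrary encoders in front of them.

Our construction draws on several existing techniques.

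- Zhang and Mou [ZM25] make a scalar quantized Gaussian channel exactly unbiased by solving a linear program, and run SGD through it. We also obtain unbiasedness from a convex program. Debiasing by a shared random projection and a rescaling is a familiar device [PV16, VBP+21].
- Comparing channels by $\chi^2$-divergence is a local form of the less-noisy order [MP18]. Our duality lemma uses the separation argument behind Pietsch's domination theorem [Pie67].
- Van Handel [vH25] showed that sub-Gaussian vectors are dominated in convex order by a multiple of a Gaussian. His proof combines Talagrand's comparison theorem with a tensorization argument of Liu [Liu25], and we reproduce the step that we need. Entropic couplings with log-concave conditional laws also appear in work on Talagrand's convexity problem [HST26].

## 2 Problem setup

### 2.1 Protocols and learning tasks

Fix a nonempty family $\mathcal W$ of channels. The main case is a single channel. A protocol runs for $T$ rounds and may use shared randomness $\omega$.

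In round $t$, the server uses $(\omega,Y_1,\dots,Y_{t-1})$ to choose a channel $W_t\in\mathcal W$ and an encoder. An encoder is any Markov kernel from $\mathbb R^d$ to the inputs of $W_t$. A worker draws a fresh vector $\xi_t\in\mathbb R^d$ and encodes it as $X_t$. The server receives $Y_t\sim W_t(\cdot\mid X_t)$. Its final answer is a function of $(\omega,Y_1,\dots,Y_T)$. The protocol is *oblivious* if its channels and encoders depend only on $\omega$.

**Convex optimization.** An unknown convex function $f$ is defined on the ball $\{\|w\|\le R\}$. In each round the server also picks a query point $w_t$. The vector $\xi_t$ satisfies $\|\xi_t\|\le B$, and its conditional mean is a subgradient of $f$ at $w_t$. We write $\mathcal E_{\rm opt}$ for the minimax value of $\mathbb Ef(\widehat w)-\min f$, where the worst case is over functions and oracles.

**Gaussian mean estimation.** The vectors $\xi_t$ are i.i.d. $\mathcal N(\theta,I_d)$ with $\theta\in[-1,1]^d$. We write $\mathcal E_{\rm mean}$ for the minimax value of $\mathbb E\|\widehat\theta-\theta\|^2$.

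### 2.2 Gradient capacity

Let $W$ and $V$ be channels with the same input alphabet. Feed $X\sim P$ into them, and call the outputs $Y$ and $Z$. Define the truncated divergence and truncated mutual information by
$$D_d(\mu\|P):=\min\{D(\mu\|P),d\},\qquad I_d(P,V):=\mathbb E\,D_d(P_Z\|P).$$
Let $\lambda_P(W,V)$ be the smallest $\lambda\ge0$ such that
$$\operatorname{var}\big(\mathbb E[h(X)\mid Y]\big)\le\lambda\operatorname{var}\big(\mathbb E[h(X)\mid Z]\big)\quad\text{for all real functions }h. \tag{2}$$
Equivalently, $\chi^2(P'W\|PW)\le\lambda\,\chi^2(P'V\|PV)$ for all $P'\ll P$. The gradient capacity is
$$\Gamma_d(W):=\sup_P\ \inf_V\ \lambda_P(W,V)\,I_d(P,V), \tag{3}$$
where $V$ ranges over channels for which (2) holds with some finite $\lambda$. It is nondecreasing in $d$.

Two choices of $V$ give familiar quantities. The choice $V=W$ gives $\Gamma_d(W)\le\min\{C(W),d\}$. The identity channel gives $\Gamma_d(W)\le\eta\min\{\log N,d\}$, where $\eta$ is the $\chi^2$-contraction coefficient and $N$ is the number of inputs. We will show that every $V$ yields a valid converse, and that the best one is always tight.

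## 3 Unbiased transmission over an arbitrary channel

Throughout this section and its proofs, inputs outside the support of $P$ are discarded.

### 3.1 Embedding the input alphabet

Call a map $m$ from the inputs to some $\mathbb R^r$ *admissible* for $P$ if
$$\|\mathbb E_\mu m\|^2\le D_d(\mu\|P)\quad\text{for every input law }\mu. \tag{4}$$
Taking $\mu=P$ shows that $\mathbb E_Pm=0$. Condition (4) is equivalent to
$$\mathbb E_P\,e^{\langle v,m\rangle}\le e^{\|v\|^2/4}\ \text{ for all }v,\qquad\text{and}\qquad \|m(x)\|^2\le d\ \text{ for all }x. \tag{5}$$
Indeed, by the Gibbs variational formula, the first part of (5) says that $\langle v,\mathbb E_\mu m\rangle-\|v\|^2/4\le D(\mu\|P)$ for all $v$ and $\mu$. The maximum of the left side over $v$ is $\|\mathbb E_\mu m\|^2$. This is the argument of [BG99]. The second part of (5) corresponds to the truncation, by taking point masses and using convexity.

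**Lemma 1.** *For every $P$ and $W$,*
$$\inf_V\lambda_P(W,V)\,I_d(P,V)=\sup_{m\text{ admissible}}\mathbb E\big\|\mathbb E[m(X)\mid Y]\big\|^2 .$$

The proof is in Section 5.1.1. The easy direction of this identity gives the inequality behind all our lower bounds.

**Lemma 2.** *Let $S\to X\to Y$ be a Markov chain whose second step is $W$. Suppose that $\mathbb Ee^{\langle v,S\rangle}\le e^{\sigma\|v\|^2/4}$ for all $v$, and that $\|S\|^2\le\sigma d$ almost surely. Then*
$$\mathbb E\big\|\mathbb E[S\mid Y]\big\|^2\le\sigma\,\Gamma_d(W).$$
*The conclusion holds with $\sigma=2$ if $S$ is uniform on $\{\pm1\}^k$ with $k\le d$, and also if $S\sim\mathcal N(0,I_d)$.*

We prove this in Section 5.1.2. Since $\Gamma_d\le C$, the Gaussian case refines the capacity bound of [BO21] with the same constant.

### 3.2 The softmax encoder

An embedding assigns a vector to each input symbol. An encoder must go in the opposite direction. To reverse the embedding, we use the following consequence of the majorizing measure theorem.

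**Talagrand's comparison theorem** ([Tal87]; see [Ver18, Section 8.6]). *There is a universal constant $K$ with the following property. Let $S$ be a random vector in $\mathbb R^n$ with $\mathbb Ee^{\langle v,S\rangle}\le e^{\|v\|^2/2}$ for all $v$, and let $G\sim\mathcal N(0,I_n)$. For every nonempty finite $\mathcal T\subset\mathbb R^n$,*
$$\mathbb E\max_{t\in\mathcal T}\langle t,S\rangle\le K\,\mathbb E\max_{t\in\mathcal T}\langle t,G\rangle .$$

Let $m$ be admissible with values in $\mathbb R^r$, and let $G\sim\mathcal N(0,I_r)$. Over collections of affine functions $\ell_x(g)=\langle v_x,g\rangle+b_x$, minimize the convex objective
$$F(\ell):=\mathbb E\log\sum_xP(x)e^{\ell_x(G)}-\sum_xP(x)\,\ell_x\Big(\frac{m(x)}{2K}\Big). \tag{6}$$
A minimizer defines the encoder
$$\pi(x\mid g):=\frac{P(x)e^{\ell_x(g)}}{\sum_{x'}P(x')e^{\ell_{x'}(g)}}.$$

**Lemma 3.** *The minimum in (6) is attained. If $X\sim\pi(\cdot\mid G)$, then*
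$$X\sim P,\qquad \mathbb E[G\mid X]=\frac{m(X)}{2K},\qquad \operatorname{cov}(G\mid X)\preceq I_r .$$

Section 5.1.3 contains the proof. The covariance bound is what allows the embedding dimension $r$ to be much larger than $d$.

### 3.3 The transmission scheme

Fix $P$ and an admissible $m$. Put $\phi(y):=\mathbb E[m(X)\mid Y=y]$ and $\gamma:=\mathbb E\|\phi(Y)\|^2$, and assume $\gamma>0$.

> **Algorithm 1: sending $u\in\mathbb R^d$ with $\|u\|\le1$**
>
> 1. The worker and the server share a matrix $A\in\mathbb R^{r\times d}$ of independent standard normal entries.
> 2. The worker draws $\zeta\sim\mathcal N(0,I_r)$, forms $G=Au+\sqrt{1-\|u\|^2}\,\zeta$, and transmits $X\sim\pi(\cdot\mid G)$.
> 3. The server receives $Y\sim W(\cdot\mid X)$ and outputs $\widehat u=\frac{2K}{\gamma}A^\top\phi(Y)$.

**Proposition 1.** *Algorithm 1 satisfies*
$$\mathbb E\,\widehat u=u\qquad\text{and}\qquad \mathbb E\|\widehat u\|^2\le(4K^2+1)\,d/\gamma .$$
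*Conversely, every scheme that uses $W$ once and is unbiased on the unit ball has $\sup_u\mathbb E\|\widehat u\|^2\ge d/(2\Gamma_d(W))$, even with shared randomness.*

This is proved in Section 5.1.4. By Lemma 1, $\gamma$ can be taken arbitrarily close to $\Gamma_d(W)$, so the two bounds match up to a universal factor.

## 4 Theoretical guarantees

### 4.1 Minimax rates

**Theorem 1.** *Let $\Gamma:=\sup_{W\in\mathcal W}\Gamma_d(W)$ and $c_1:=8K^2+2$. For all $d,T\ge1$,*
$$\frac{RB}{25}\min\Big\{1,\sqrt{\frac d{T\Gamma}}\Big\}\ \le\ \mathcal E_{\rm opt}\ \le\ RB\min\Big\{1,\sqrt{\frac{c_1d}{T\Gamma}}\Big\},$$
$$\frac{d^2}{2T\Gamma+\pi^2d}\ \le\ \mathcal E_{\rm mean}\ \le\ \min\Big\{d,\frac{5c_1d^2}{T\Gamma}\Big\}.$$
*Both upper bounds are attained by oblivious protocols.*

The proof appears in Section 5.2. In both tasks, the channel multiplies the sample complexity by a factor of order $d/\Gamma$. The constants do not depend on the alphabets, and the channel may be arbitrarily noisy.

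As an example, let $W$ deliver a $b$-bit packet with probability $p$ and erase it otherwise. The choice $V=W$ gives $\Gamma_d(W)\le p\min\{b,d\}$. Lemma 2, applied to $\min\{b,d\}$ uncoded signs, gives $\Gamma_d(W)\ge\frac p2\min\{b,d\}$. At $p=1$ this recovers (1).

### 4.2 Comparison with Shannon capacity

One reason for capacity to fail is that information beyond about $d$ nats per message is wasted. Consider a channel on $d^2$ bits that delivers all of them with probability $1/d$, and otherwise only the first. Its capacity is at least $d\log2$ and its contraction coefficient is one. Yet the choice $V=W$ gives $\Gamma_d\le1+\log2$.

Clipping removes this effect. For an input law $P$, let $L(x,y):=W(y\mid x)/(PW)(y)$, so that $\log L$ is the information density. Define
$$\psi_d(t):=\int_1^t\min\{\log s,d\}\,ds,\qquad C_d(W):=\sup_P\ \mathbb E_{P\otimes PW}\,\psi_d(L).$$
We have $\psi_d(t)\le\psi(t):=t\log t-t+1$, with equality for $t\le e^d$. The mutual information equals $\mathbb E_{P\otimes PW}\psi(L)$, so $C_d(W)\le C(W)$.

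**Theorem 2.** *Let $W$ have $N$ inputs.*

*(a) For every $d$,*
$$\frac{C_d(W)}{32(2+\log d)}\le\Gamma_d(W)\le C_d(W).$$

*(b) If $d\ge d_0:=\lceil\log2N\rceil$, then*
$$\frac{C(W)}{64(2+\log d_0)}\le\Gamma_d(W)\le C(W).$$

*(c) If $sC(W)\ge16(2+\log2N)$, then a packet of $s$ independent uses satisfies, for every $d$,*
$$\tfrac1{256}\min\{sC(W),d\}\le\Gamma_d(W^{\otimes s})\le\min\{sC(W),d\}.$$

We give the proof in Section 5.3. Capacity is thus the right quantity for bounded input alphabets in high dimension, and for long packets over a memoryless channel. In general, however, the logarithmic losses in (a) and (b) are necessary.

Fix $J\ge1$ and $n=2^J$. We define two channels with inputs $x\in\mathbb F_2^n$. Each draws a level $j\in\{1,\dots,J\}$ with probability $2^{-j}$, and outputs an erasure with the remaining probability. At level $j$ it outputs $(H,Hx)$ for a random $2^j\times n$ matrix $H$.

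- For $W^{\rm sub}$, the rows of $H$ are distinct rows of the identity, chosen uniformly.
- For $W^{\rm hash}$, the matrix $H$ is uniform among matrices of full row rank.

**Theorem 3.** *Let $d\ge2^J$. Both channels have $C=C_d=J\log2$, attained by the uniform input. Under that input, their information densities have the same law. Nevertheless,*
$$\Gamma_d(W^{\rm sub})\ge J/2\qquad\text{and}\qquad\Gamma_d(W^{\rm hash})\le14 .$$

This is proved in Section 5.4. Here $J=\log_2\log_2N$, and $J=\log_2d$ when $d=2^J$. Both sides of Theorem 2(a) and (b) are therefore tight up to constants. In particular, the capacity bound is not achievable within a constant factor. Neither can any statistic of the information density at the capacity-achieving input determine the minimax rate.

## 5 Proofs

### 5.1 Proofs about the transmission scheme

#### 5.1.1 Proof of Lemma 1

Let $\gamma^*\le d$ denote the supremum. For admissible $m$, apply (2) to each coordinate and then (4) to each posterior:
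$$\mathbb E\|\mathbb E[m(X)\mid Y]\|^2\le\lambda_P(W,V)\,\mathbb E\|\mathbb E_{P_Z}m\|^2\le\lambda_P(W,V)\,I_d(P,V).$$
Hence the infimum is at least $\gamma^*$. For the reverse inequality, assume that $P$ is not a point mass, since otherwise both sides vanish.

View laws as column vectors, and define
$$\Sigma_W:=\mathbb E\,(P_Y-P)(P_Y-P)^\top,\qquad \Delta_\mu:=\frac{(\mu-P)(\mu-P)^\top}{D_d(\mu\|P)}\quad(\mu\ne P).$$
Then (2) reads $\Sigma_W\preceq\lambda\Sigma_V$. Pinsker's inequality gives $\|\mu-P\|^2\le4D_d(\mu\|P)$. So the convex hull $\mathcal D$ of the matrices $\Delta_\mu$ has compact closure $\overline{\mathcal D}$.

We claim that $\Sigma_W\preceq\gamma^*\overline\Delta$ for some $\overline\Delta\in\overline{\mathcal D}$. If not, $\Sigma_W$ lies outside the closed convex set $\{\gamma^*\Delta-E:\Delta\in\overline{\mathcal D},\,E\succeq0\}$. Strict separation gives a symmetric matrix $\Lambda$ such that
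$$\langle\Lambda,\Sigma_W\rangle>\gamma^*\kappa,\qquad\text{where }\kappa:=\sup_{\mu\neq P}\langle\Lambda,\Delta_\mu\rangle .$$
Moreover $\Lambda\succeq0$, because $E$ ranges over the whole semidefinite cone.

Write $\Lambda$ as the Gram matrix of vectors $m_0(x)$, and let $m=m_0-\mathbb E_Pm_0$. Then
$$\langle\Lambda,\Sigma_W\rangle=\mathbb E\|\mathbb E[m(X)\mid Y]\|^2,\qquad\langle\Lambda,\Delta_\mu\rangle=\frac{\|\mathbb E_\mu m\|^2}{D_d(\mu\|P)}.$$
The strict inequality forces $m\ne0$, and hence $\kappa>0$. Now $m/\sqrt\kappa$ is admissible and has value above $\gamma^*$. This contradiction proves the claim.

It remains to turn $\overline\Delta$ into a channel. All matrices in $\overline{\mathcal D}$ annihilate the constant vector. The average $\Delta_0$ of $\Delta_\mu$ over point masses $\mu$ is positive definite on the orthogonal complement of that vector. So for each $\varepsilon>0$, some $\Delta'\in\mathcal D$ satisfies $\gamma^*\overline\Delta\preceq\gamma^*\Delta'+\varepsilon\Delta_0$. Thus there are finitely many laws $\mu_k$, $k\ge1$, and weights $w_k>0$ with
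$$\Sigma_W\preceq\sum_kw_k(\mu_k-P)(\mu_k-P)^\top,\qquad\sum_kw_kD_d(\mu_k\|P)=\gamma^*+\varepsilon .$$

For small $\delta>0$, set $V(k\mid x)=\delta w_k\mu_k(x)/P(x)$, and put the remaining mass on an output $0$. Output $k\ge1$ has probability $\delta w_k$ and posterior $\mu_k$. Output $0$ has posterior $P+O(\delta)$, whose divergence from $P$ is $O(\delta^2)$. Therefore
$$\Sigma_V\succeq\delta\,\Sigma_W\qquad\text{and}\qquad I_d(P,V)\le\delta(\gamma^*+\varepsilon)+O(\delta^2).$$
So $\lambda_P(W,V)I_d(P,V)\le\gamma^*+\varepsilon+O(\delta)$. Let $\delta\to0$ and then $\varepsilon\to0$. ∎

#### 5.1.2 Proof of Lemma 2

Let $P$ be the law of $X$, and put $m(x)=\mathbb E[S\mid X=x]/\sqrt\sigma$. By Jensen's inequality, $m$ satisfies (5). The Markov property gives $\mathbb E[S\mid Y]=\sqrt\sigma\,\mathbb E[m(X)\mid Y]$, so Lemma 1 yields the bound. Uniform signs satisfy the hypotheses with $\sigma=2$.

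If $U$ is uniform on the sphere of radius $\sqrt d$, then
$$\mathbb EU_1^{2j}=(2j-1)!!\,\frac{d^j}{d(d+2)\cdots(d+2j-2)}\le(2j-1)!! .$$
So $U$ also satisfies the hypotheses with $\sigma=2$. For Gaussian $S$, conditioning on $\|S\|$ preserves the Markov chain and makes $\sqrt d\,S/\|S\|$ uniform on this sphere. Hence
$$\mathbb E\|\mathbb E[S\mid Y]\|^2\le\mathbb E\big\|\mathbb E[S\mid Y,\|S\|]\big\|^2\le\frac{\mathbb E\|S\|^2}{d}\cdot2\Gamma_d(W)=2\Gamma_d(W).\qquad∎$$

#### 5.1.3 Proof of Lemma 3

Both $G$ and $m$ are centered, so adding one affine function to every $\ell_x$ leaves $F$ unchanged. It suffices to minimize over the subspace where $\sum_xP(x)\ell_x\equiv0$.

On this subspace, define $\Psi(\ell):=\mathbb E\max_x\ell_x(G)$. This function is continuous and positively homogeneous. It is positive away from the origin, because $\max_x\ell_x(g)\ge0$, with equality only when every $\ell_x(g)$ is zero. We will show that
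$$\sum_xP(x)\langle v_x,m(x)\rangle\le K\,\Psi(\ell). \tag{7}$$
Since $\sum_xP(x)b_x=0$, inequality (7) gives
$$F(\ell)\ge\tfrac12\Psi(\ell)+\log\min_xP(x).$$
So $F$ is coercive on the subspace and has a global minimizer. The stationarity conditions in $b_x$ and $v_x$ are
$$\mathbb E\,\pi(x\mid G)=P(x),\qquad\mathbb E[G\,\pi(x\mid G)]=P(x)\frac{m(x)}{2K}.$$
These are the first two assertions.

Given $X=x$, the density of $G$ is proportional to $e^{-\|g\|^2/2}\pi(x\mid g)$, and $\log\pi(x\mid\cdot)$ is concave. By the Brascamp–Lieb inequality [BL76], a density $e^{-U}$ with $\nabla^2U\succeq I$ has covariance at most $I$. This is the third assertion.

**Proof of (7).** We use the tensorization argument of [Liu25, vH25]. Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and let $G_1,\dots,G_n$ be i.i.d. copies of $G$. Let $\mathcal T_n$ be the nonempty set of input strings $t$ of length $n$ with $\sum_ib_{t_i}\ge-n^{2/3}$.

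By (5) and independence, the vector $(m(X_1),\dots,m(X_n))$ satisfies the hypothesis of Talagrand's theorem. Hence
$$\mathbb E\max_{t\in\mathcal T_n}\sum_i\langle v_{t_i},m(X_i)\rangle\le K\,\mathbb E\max_{t\in\mathcal T_n}\sum_i\langle v_{t_i},G_i\rangle\le K\big(n\Psi(\ell)+n^{2/3}\big).$$
By Chebyshev's inequality, $(X_1,\dots,X_n)\in\mathcal T_n$ with probability $1-o(1)$. The sums on the left are uniformly $O(n)$. So the left side is at least $n\sum_xP(x)\langle v_x,m(x)\rangle-o(n)$. Divide by $n$ and let $n\to\infty$. ∎

#### 5.1.4 Proof of Proposition 1

The vector $G$ is standard Gaussian. The matrix $A':=A-Gu^\top$ is jointly Gaussian with $G$ and uncorrelated with it, so it is independent of $(G,X,Y)$. Its rows are independent and centered, with covariance $I_d-uu^\top$. We have
$$A^\top\phi(Y)=\langle G,\phi(Y)\rangle\,u+A'^\top\phi(Y).$$
Given $(G,Y)$, the second term is centered. Its second moment is $(d-\|u\|^2)\gamma$.

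For the first term, $G$ and $Y$ are independent given $X$. Lemma 3 and the bound $\|m\|^2\le d$ give
$$\mathbb E\langle G,\phi(Y)\rangle=\frac{\mathbb E\langle m(X),\phi(Y)\rangle}{2K}=\frac\gamma{2K},\qquad \mathbb E\langle G,\phi(Y)\rangle^2\le\Big(1+\frac d{4K^2}\Big)\gamma .$$
Thus $\mathbb E\widehat u=u$ and $\mathbb E\|\widehat u\|^2\le(4K^2+\|u\|^2)\,d/\gamma$.

For the converse, draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. Apply Cauchy–Schwarz, and then Lemma 2 conditionally on the shared randomness $\omega$:
$$1=\big(\mathbb E\langle u,\widehat u\rangle\big)^2\le\mathbb E\|\mathbb E[u\mid Y,\omega]\|^2\cdot\mathbb E\|\widehat u\|^2\le\frac{2\Gamma_d(W)}d\,\mathbb E\|\widehat u\|^2.\qquad∎$$

### 5.2 Proof of Theorem 1

#### 5.2.1 Upper bounds

Outputting zero achieves the bounds $RB$ and $d$, so assume $\Gamma>0$. By Lemma 1, choose $W\in\mathcal W$, $P$ and $m$ with $\gamma\ge\Gamma/2$. Algorithm 1 then has second moment at most $c_1d/\Gamma$. We use it with a fresh matrix in each round.

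For optimization, send $u_t=\xi_t/B$. Then $B\widehat u_t$ is an unbiased subgradient estimate, with conditional second moment at most $\widehat B^2:=c_1B^2d/\Gamma$. Run projected SGD from the origin with stepsize $R/(\widehat B\sqrt T)$. The standard analysis [NJLS09] bounds the expected error of the averaged iterate by $R\widehat B/\sqrt T$.

For estimation, send $u_t=\operatorname{sign}(\xi_t)/\sqrt d$. The average of the vectors $\sqrt d\,\widehat u_t$ is unbiased for $(2\Phi(\theta_j)-1)_{j\le d}$, where $\Phi$ is the normal distribution function. Its mean squared error is at most $c_1d^2/(T\Gamma)$. Clip each coordinate to the image of $[-1,1]$ under $2\Phi-1$, and invert that map. Its derivative exceeds $0.48$ on $[-1,1]$, so the squared error grows by a factor of at most $5$.

#### 5.2.2 Lower bounds

Give $\theta$ independent coordinates with density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$. Condition on $\omega$. In both models below, the transcript takes finitely many values, and its probabilities are smooth in $\theta$ with constant support. Let $\mathcal I(\theta)$ be its Fisher information matrix. The van Trees inequality [GL95] states that every estimator satisfies
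$$\mathbb E\|\widehat\theta-\theta\|^2\ge\frac{d^2}{\sup_\theta\operatorname{tr}\mathcal I(\theta)+\pi^2d/a^2}. \tag{8}$$

Let $S_t$ be the score of $\xi_t$. Given the past, the channel and encoder are fixed, and the score of $Y_t$ is the conditional mean of $S_t$. The chain rule for Fisher information gives
$$\operatorname{tr}\mathcal I(\theta)=\sum_{t=1}^T\mathbb E_\theta\big\|\mathbb E_\theta[S_t\mid Y_1,\dots,Y_t]\big\|^2 . \tag{9}$$
We bound each term by applying Lemma 2 conditionally on the past.

**Estimation.** Here $S_t=\xi_t-\theta$ is standard Gaussian, so (9) is at most $2T\Gamma$. Inequality (8) with $a=1$ is the stated bound.

**Optimization.** Take $a=\frac12\min\{1,\sqrt{d/(T\Gamma)}\}$ and $f_\theta(w)=-B\langle\theta,w\rangle/\sqrt d$. The oracle returns $-Bz/\sqrt d$, where the $z_j$ are independent signs with means $\theta_j$.

The score has independent centered coordinates $z_j/(1+z_j\theta_j)$. Each is at most $2$ in absolute value and lies in an interval of length at most $8/3$. By Hoeffding's lemma, Lemma 2 applies with $\sigma=4$. Hence $\operatorname{tr}\mathcal I(\theta)\le4T\Gamma\le d/a^2$.

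The prior has $\mathbb E\theta_j^2=(\frac13-\frac2{\pi^2})a^2$ and $\mathbb E|\theta_j|=(\frac12-\frac2{\pi^2})a\ge0.29a$. For the posterior mean $\bar\theta$, inequality (8) gives
$$\mathbb E\|\bar\theta\|^2=\mathbb E\|\theta\|^2-\mathbb E\|\bar\theta-\theta\|^2\le\Big(\frac13-\frac2{\pi^2}-\frac1{1+\pi^2}\Big)da^2\le0.04\,da^2 .$$
Therefore $\mathbb E\langle\theta,\widehat w\rangle=\mathbb E\langle\bar\theta,\widehat w\rangle\le0.2Ra\sqrt d$. Also $\mathbb E\|\theta\|\ge d^{-1/2}\sum_j\mathbb E|\theta_j|\ge0.29a\sqrt d$. The average optimization error is thus
$$\frac B{\sqrt d}\,\mathbb E\big[R\|\theta\|-\langle\theta,\widehat w\rangle\big]\ge0.09\,RBa,$$
which implies the stated bound. ∎

### 5.3 Proof of Theorem 2

Fix an input law $P$. Write $\mathbb E_0$ for expectation under $P\otimes PW$, and let $p_k:=\mathbb P(\log L(X,Y)\ge k)$ under the joint law. The lower bounds rest on the next lemma, which we prove at the end of this subsection.

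**Lemma 4.** *We have $\mathbb E_0(\sqrt L-1)^2\le4\Gamma_d(W)$. Moreover, $kp_k\le16\Gamma_d(W)$ for every integer $1\le k\le d$.*

**Part (a).** For $t<e$, we have $\psi_d(t)\le(t-1)^2\le8(\sqrt t-1)^2$. For $t\ge e$, we have $\psi_d(t)\le2t\min\{\lfloor\log t\rfloor,d\}$. Lemma 4 then gives
$$\mathbb E_0\psi_d(L)\le8\,\mathbb E_0(\sqrt L-1)^2+2\sum_{k=1}^dp_k\le32(2+\log d)\,\Gamma_d(W).$$

For the upper bound, fix an admissible $m$ and an output $y$. Put $\widetilde L=\min\{L(\cdot,y),e^d\}$ and $\alpha=\mathbb E_P\widetilde L\in(0,1]$. The posterior $P_y$ is a mixture of $\widetilde LP/\alpha$, with weight $\alpha$, and another law. By convexity and (4),
$$\|\mathbb E_{P_y}m\|^2\le\mathbb E_P[\widetilde L\log\widetilde L]-\alpha\log\alpha+(1-\alpha)d .$$
Since $-\alpha\log\alpha\le1-\alpha$, the right side is at most
$$\mathbb E_P\psi(\widetilde L)+(1-\alpha)d=\mathbb E_P\,\psi_d(L(\cdot,y)).$$
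Average over $y$ and apply Lemma 1.

**Part (b).** Let $P$ be the equal mixture of a capacity-achieving law and the uniform law. By concavity, its mutual information $I$ is at least $C(W)/2$. Also $L\le2N\le e^{d_0}$, so $C_{d_0}(W)\ge I$. Now apply part (a) in dimension $d_0$, and use $\Gamma_d\ge\Gamma_{d_0}$.

**Part (c).** Keep the same $P$. For every real $z$,
$$z^2e^z=\int_0^z(2+u)ue^u\,du\le(2+\max\{z,0\})\,\psi(e^z).$$
Taking $z=\log L$ and averaging under $\mathbb E_0$ shows that, under the joint law, $\log L$ has variance at most $(2+\log2N)I$.

With input $P^{\otimes s}$, the information density of $W^{\otimes s}$ is a sum of $s$ independent copies of $\log L$. We have $sI\ge8(2+\log2N)$, so by Chebyshev's inequality this sum is at least $sI/2$ with probability at least $1/2$. Apply Lemma 4 to $W^{\otimes s}$ with
$$k=\min\{d,\lfloor sI/2\rfloor\}\ge\tfrac18\min\{d,sC(W)\}.$$
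This gives $\Gamma_d(W^{\otimes s})\ge k/32$. The upper bound follows from additivity of capacity. ∎

#### 5.3.1 Proof of Lemma 4

We use random coding. Let $U$ be uniform on $\{\pm1\}^k$. Draw codewords $(X_u)_{u\in\{\pm1\}^k}$ independently from $P$, and transmit $X_U$. Let $\bar U$ be the conditional mean of $U$ given $Y$ and the codebook. Lemma 2, applied to each codebook, gives $\mathbb E\|\bar U\|^2\le2\Gamma_d(W)$.

First take $k=1$, and let $W_\pm$ be the output laws of the two codewords. Then
$$\mathbb E\,\bar U^2=\mathbb E\sum_y\frac{(W_+(y)-W_-(y))^2}{2(W_+(y)+W_-(y))}\ge\frac12\,\mathbb E\sum_y\Big(\sqrt{W_+(y)}-\sqrt{W_-(y)}\Big)^2 .$$
Put $\rho(y)=\mathbb E_P\sqrt{L(\cdot,y)}\le1$. The right side equals $\mathbb E[1-\rho(Y)^2]$. This is at least $\mathbb E[1-\rho(Y)]=\frac12\mathbb E_0(\sqrt L-1)^2$, which proves the first bound.

For general $k$, define
$$\chi_u=\mathbf 1\{L(X_u,Y)\ge e^k\},\qquad q(y)=P\{x:L(x,y)\ge e^k\},\qquad \widetilde U=\sum_uu\,\big(\chi_u-q(Y)\big).$$
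A change of measure gives $\mathbb Eq(Y)\le e^{-k}p_k$. Given $(U,X_U,Y)$, the variables $\chi_u$ with $u\ne U$ are independent Bernoulli variables with mean $q(Y)$. Therefore
$$\mathbb E\langle U,\widetilde U\rangle=k\big(p_k-\mathbb Eq(Y)\big)\ge\frac{kp_k}2,\qquad\mathbb E\|\widetilde U\|^2\le k\big(p_k+2^k\,\mathbb Eq(Y)\big)\le2kp_k .$$
The vector $\widetilde U$ is a function of $Y$ and the codebook. Expanding $\mathbb E\|\bar U-\widetilde U/4\|^2\ge0$ gives
$$\mathbb E\|\bar U\|^2\ge\tfrac12\mathbb E\langle U,\widetilde U\rangle-\tfrac1{16}\mathbb E\|\widetilde U\|^2\ge kp_k/8,$$
which proves the second bound. ∎

### 5.4 Proof of Theorem 3

For both channels, $H$ is independent of the input, and at level $j$ the vector $Hx$ takes at most $2^{2^j}$ values. So the capacity is at most $\sum_j2^{-j}2^j\log2=J\log2$. Under the uniform input, the information density equals $2^j\log2\le d$ at level $j$ and zero on an erasure. This proves the claims about $C$, $C_d$ and the information density.

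Send $n$ uniform signs through $W^{\rm sub}$ without coding. The squared norm of their posterior mean is the number of revealed coordinates, whose expectation is $J$. Lemma 2 gives $\Gamma_d(W^{\rm sub})\ge J/2$.

For $W^{\rm hash}$, fix any $P$ and any admissible $m$. For a set $E$ of positive probability, write $m_E=\mathbb E_P[m\mid E]$. By (4),
$$\|m_E\|^2\le\log(1/P(E)). \tag{10}$$
We bound $\mathbb E\|\mathbb E[m(X)\mid Y]\|^2$, to which erasures contribute nothing.

At level $j$, put $M=2^{2^j}\ge4$. Call $x$ *heavy* if $P(x)>M^{-3}$, and let $\mathcal L$ be the set of the remaining inputs. Revealing each heavy input exactly can only increase the second moment of the posterior mean. So, given $H$, that moment is at most
$$\sum_{x\text{ heavy}}P(x)\log\frac1{P(x)}+\sum_zP(E_z)\|m_{E_z}\|^2,\qquad E_z:=\{x\in\mathcal L:Hx=z\}. \tag{11}$$
Empty cells are omitted.

**Heavy inputs.** An input with $P(x)<1$ is heavy at level $j$ exactly when $2^{-j}<3\log2/\log(1/P(x))$. These levels have total probability at most $6\log2/\log(1/P(x))$. Averaged over levels, the first sum in (11) is therefore at most $6\log2$.

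**Small cells.** There are at most $M$ cells, and $t\log(1/t)$ is increasing on $(0,1/e)$. By (10), the cells with $P(E_z)\le M^{-2}$ contribute at most $2(\log M)/M$.

**Large cells.** For $x\in\mathcal L$, let $a_x=P(x)(m(x)-m_{\mathcal L})$. Then $\sum_{x\in\mathcal L}a_x=0$. By (10),
$$\|a_x\|^2\le4P(x)^2\log(1/P(x))\le12P(x)M^{-3}\log M .$$
A cell with $P(E_z)>M^{-2}$ satisfies
$$P(E_z)\|m_{E_z}\|^2\le2P(E_z)\|m_{\mathcal L}\|^2+2M^2\Big\|\sum_{x\in E_z}a_x\Big\|^2 .$$
By (10), the first terms sum to at most $2/e$.

The law of $H$ is invariant under right multiplication by invertible matrices. So all pairs of distinct inputs collide with the same probability $\beta$. Using $\sum_xa_x=0$, we get
$$\mathbb E_H\sum_z\Big\|\sum_{x\in E_z}a_x\Big\|^2=(1-\beta)\sum_{x\in\mathcal L}\|a_x\|^2\le12M^{-3}\log M .$$
The large cells thus contribute at most $2/e+24(\log M)/M$ in expectation.

Finally, $(\log M)/M\le(\log2)/2$ for $M\ge4$. Adding the three contributions gives
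$$\mathbb E\|\mathbb E[m(X)\mid Y]\|^2\le6\log2+13\log2+2/e<14 .$$
Lemma 1 completes the proof. ∎

## 6 Discussion

For every finite channel, one quantity determines the minimax rates of Lipschitz convex optimization and Gaussian mean estimation, up to universal constants. The mutual information method becomes tight after two changes: truncating at the dimension, and passing to the best $\chi^2$-dominating channel. Theorem 3 shows that truncation alone is not enough.

Several questions remain. We do not give a polynomial-time constant-factor approximation to $\Gamma_d$, although Theorem 2 gives explicit estimates within logarithmic factors. Our upper bounds use shared randomness and inherit the constant in Talagrand's theorem. We also assume bounded gradients and one vector per encoder. Heavy-tailed gradients, workers that code across several samples, and non-Euclidean geometries may each call for a different form of (3).
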